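\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{A Short Proof of the Existence Criterion for Functional
Observers of Minimum Algebraic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(A,C,L)$ be a triple in which the rows of $C$ and $L$ are jointly
independent. Fernando showed that the least order of an augmentation of
$L$ satisfying Darouach's algebraic condition is the sum $q_0$ of the
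functional observability indices. He also described all such
augmentations of order $q_0$ and characterized when one of them permits
arbitrary pole assignment. This paper gives a short, self-contained
proof of these statements. Each state vector is labeled by the first
row of the joint observability matrix of $C$ and $L$ that does not
annihilate it. Counting labels gives the lower bound, and the case of
equality in the same count gives the complete family. The argument does
not need functional observability. It also provides unconstrained
coordinates for the family, modulo row operations and measured outputs.
\end{abstract}

\section{Introduction}

A functional observer for the system
\[
\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx,
\]
with $A\in\RR^{n\times n}$, $C\in\RR^{p\times n}$ and
$L\in\RR^{r\times n}$, estimates $z$ from $u$ and $y$. The idea is due
to Luenberger~\cite{Lu66}, whose reduced-order state observer has order
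$n-p$. Darouach~\cite{Da00} characterized observers of order $r$ by an
algebraic condition (A) and a spectral condition (S). When these fail,
one may append rows to $L$ and apply the conditions to the augmented
matrix~\cite{FTJ10}.

Fernando~\cite{Fe1} determined how many rows condition (A) requires.
For a functionally observable triple with jointly independent rows of
$C$ and $L$, the least order is
\[
q_0=\eta_1+\cdots+\eta_r ,
\]
where the $\eta_j$ are the functional observability indices. The main
theorem of~\cite{Fe1} combines this formula with a description of all
augmentations attaining it and a test for (S). The result is a
necessary and sufficient condition for an observer of order $q_0$,
with the augmentation fixed before the poles are chosen.

The proof in~\cite{Fe1} works with rows. It expands each first
dependent row $L_jA^{\eta_j}$ in earlier rows, builds an augmentation
from the coefficients, and verifies (A) by induction on $j$. A second
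argument gives the lower bound. A third passes to reduced coordinates
and lists all candidate subspaces, leaving (A) as a rank constraint on
the list. The sequel~\cite{Fe2} treats orders above $q_0$ and restates
(A) and (S) in terms of nullspaces, but takes the formula for $q_0$
from~\cite{Fe1}.

We use that nullspace form to prove the formula itself. The key
observation is that, under (A), a state annihilated by $C$ and by the
augmentation is detected by the rows $CA^\ell$ no later than by the
rows $LA^\ell$. The contributions are as follows.
\begin{enumerate}
\item An augmentation of order $q_0$ is obtained from at most $p$
chains $v,Av,A^2v,\ldots$, without computing any dependence relation
(Theorem~\ref{thm:construct}).
\item A single dimension count proves both minimality and completeness
(Theorems~\ref{thm:min} and~\ref{thm:family}). The existence criterion
follows (Theorem~\ref{thm:exist}), also in the parameters used
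in~\cite[Theorem~5]{Fe1} (Corollary~\ref{cor:chart}).
\item As a by-product, the minimum family is given by one formula with
free parameters (Corollary~\ref{cor:free}).
\end{enumerate}
The simplification concerns condition (A), which occupies most
of~\cite{Fe1}. The final spectral step is that of~\cite{Fe1}, and is
included in full.

The tools are classical. The nullspace form of (A) is a version of the
conditioned invariance of Basile and Marro~\cite{BM69}. Generating a
chain from a vector dual to the last selected row is the device behind
Luenberger's canonical forms~\cite{Lu67}. Minimization under (A) is
dual to a minimal cover problem; covers and the related partial
realization approach to observers are studied
in~\cite{WM72,RB75,Ki77,ESG77,An83}. Parameterizations of conditioned
invariant subspaces appear in~\cite{HMP81,FH01}. We claim no priority
for index counts or chain bases as such, and we use no theorem from
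this literature.

The last part of the paper returns to the example of~\cite{Fe1} and
shows that the two-parameter family exhibited there is complete.

\section{Preliminaries and Problem Formulation}

Write $(M_1;M_2)$ for $M_1$ stacked above $M_2$. The only standing
assumption is
\[
\rank(C;L)=p+r .
\]
An \emph{augmentation} is a real matrix $\cL=(L;R)$, and its
\emph{order} is its rank. Let $\DD$ be either $\CC$ or the closed right
half-plane. The two conditions on $\cL$ are
\begin{equation}
\rank(\cL A;\cL;CA;C)=\rank(\cL;CA;C) \tag{A}
\end{equation}
and, for all $\lambda\in\DD$,
\begin{equation}
\rank(\lambda\cL-\cL A;CA;C)=\rank(\cL;CA;C). \tag{S}
\end{equation}
Redundant rows of $R$ affect neither condition, so $\cL$ is taken to
have full row rank.

For fixed $\cL$, these conditions have the following known
meaning~\cite{Da00,FTJ10}. Consider observers $\dot w=Nw+G_yy+G_uu$
whose error $e=w+Ey-\cL x$ obeys $\dot e=Ne$. The spectrum of $N$ can
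be assigned arbitrarily, subject to conjugate symmetry, exactly when
(A) and (S) hold with $\DD=\CC$. It can be made stable exactly when
they hold with $\DD$ the closed right half-plane. As in~\cite{Fe1}, a
\emph{functional observer of order $q$} therefore means an augmentation
of order $q$ satisfying (A) and (S). The least such $q$ is denoted by
$\nu_{\min}$, with $\nu_{\min}=\infty$ if there is none.

Call $\cZ_\cL=\ker(C;\cL)$ the \emph{nullspace} of the augmentation.
Condition (A) says that $\cL A$ vanishes on $\cZ_\cL\cap\ker CA$. It is
thus equivalent to
\begin{equation}
x\in\cZ_\cL,\ \ CAx=0\quad\Longrightarrow\quad Ax\in\cZ_\cL .
\label{eq:A}
\end{equation}
Over $\CC$, the kernels of the two matrices in (S) are
\begin{equation}
\begin{gathered}
\{x\in\ker(C;CA):(\lambda I-A)x\in\cZ_\cL\}\\
\text{and}\quad \cZ_\cL\cap\ker CA .
\end{gathered}
\label{eq:S}
\end{equation}
Hence both conditions depend on $\cZ_\cL$ alone, as noted
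in~\cite[Corollary~2]{Fe2}.

\section{Ordered Rows and Leading Positions}

\subsection{Functional observability indices}

Let $g_1,\ldots,g_{p+r}$ be the rows of $(C;L)$. Place the row
$g_iA^\ell$ at \emph{position} $(\ell,i)$, and order the positions
first by $\ell\geq0$ and then by $i$. At each power, the rows of $C$
thus precede those of $L$. A position is \emph{retained} if its row is
outside the span of the earlier rows. Every $(0,i)$ is retained, and at
most $n$ positions are retained in all. Following~\cite{Fe1}, put
\begin{gather*}
\alpha_i=1+\max\{\ell:(\ell,i)\text{ is retained}\},\\
\eta_j=\alpha_{p+j},\qquad q_0=\eta_1+\cdots+\eta_r .
\end{gather*}
Let $\cN$ be the common kernel of all the rows $g_iA^\ell$. It is
$A$-invariant and lies in $\ker(C;L)$.

\subsection{The lead of a state vector}

\begin{definition}
The \emph{lead} of $x\in\RR^n\setminus\cN$ is the first position
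$(\ell,i)$ with $g_iA^\ell x\neq0$.
\end{definition}

\begin{lemma}[Echelon properties]\label{lem:lead}
\leavevmode
\begin{enumerate}
\item[(a)] A position is retained if and only if it is the lead of
some vector.
\item[(b)] If $x$ has lead $(\ell,i)$ with $\ell\geq1$, then $Ax$ has
lead $(\ell-1,i)$.
\item[(c)] A nontrivial combination of vectors with distinct leads has
one of those leads. In particular, such vectors are independent modulo
$\cN$.
\item[(d)] If exactly $m$ leads occur in a subspace $\cS$, then
$\dim\cS=\dim(\cS\cap\cN)+m$.
\end{enumerate}
\end{lemma}

\begin{proof}
A row is outside the span of other rows exactly when some vector is
annihilated by them but not by it. This is (a). Part (b) follows from
the definition. In (c), the earliest lead with a nonzero coefficient
cannot cancel.

For (d), choose one vector of $\cS$ for each lead. These are
independent modulo $\cN$. Given $x\in\cS\setminus\cN$, subtracting a
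multiple of the chosen vector with the same lead either moves the lead
later or gives a vector of $\cS\cap\cN$. After at most $m$ steps the
second case occurs.
\end{proof}

By (a) and (b), the leads occurring in $\RR^n$ are exactly the
positions $(\ell,i)$ with $\ell<\alpha_i$. So (d) gives
$n=\dim\cN+\sum_i\alpha_i$. Define
\[
\Lambda=\{(\ell,i):1\leq i\leq p,\ 1\leq\ell<\alpha_i\},
\]
the set of retained output positions of positive power. Then
\begin{equation}
\dim\cN+|\Lambda|=n-p-q_0 .
\label{eq:count}
\end{equation}
Since every $\eta_j\geq1$, it follows that $r\leq q_0\leq n-p$.

\section{Construction of Minimum Augmentations}

\subsection{Chains satisfying condition (A)}

A \emph{seed list} is a list $V=(v_1,\ldots,v_p)$ in which $v_i$ has
lead $(\alpha_i-1,i)$. Seed lists exist by Lemma~\ref{lem:lead}(a). Put
\begin{equation}
\cZ(V)=\cN+\spn\{A^\ell v_i: i\leq p,\ 0\leq\ell\leq\alpha_i-2\}.
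\label{eq:chains}
\end{equation}
A seed with $\alpha_i=1$ contributes nothing to this space.

\begin{thm}[Construction]\label{thm:construct}
For every seed list $V$, the space $\cZ(V)$ is the nullspace of an
augmentation of order $q_0$. Every augmentation with this nullspace
satisfies {\rm(A)}.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lead}(b), the leads of the vectors $A^\ell v_i$
in~\eqref{eq:chains} run once through $\Lambda$. None has power zero,
so $\cZ(V)\subseteq\ker(C;L)$. By Lemma~\ref{lem:lead}(c)
and~\eqref{eq:count}, $\dim\cZ(V)=n-p-q_0$. Extend the rows of $(C;L)$
to a basis of the annihilator of $\cZ(V)$. The $q_0-r$ new rows form
the required $R$.

To check~\eqref{eq:A}, let $x\in\cZ(V)$. Then
\[
Ax=x'+\sum_{i=1}^{p}c_iA^{\alpha_i-1}v_i,\qquad x'\in\cZ(V).
\]
The vector $A^{\alpha_i-1}v_i$ has lead $(0,i)$. Unless all $c_i$
vanish, the sum has lead $(0,i)$ for some $i\leq p$, and then
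$CAx\neq0$. Thus $CAx=0$ forces $Ax=x'\in\cZ(V)$.
\end{proof}

\subsection{Minimality}

\begin{lemma}[Outputs come first]\label{lem:first}
Let $\cL$ satisfy {\rm(A)}, and let $x\in\cZ_\cL$ have lead $(\ell,i)$.
Then $(\ell,i)\in\Lambda$ and $x,Ax,\ldots,A^{\ell-1}x\in\cZ_\cL$.
\end{lemma}

\begin{proof}
Since $Cx=0$ and $Lx=0$, we have $\ell\geq1$. Since $CA^mx=0$ for
$m<\ell$, repeated use of~\eqref{eq:A} puts $x,\ldots,A^{\ell-1}x$ in
$\cZ_\cL$. If $i>p$, then $CA^\ell x=0$ as well. One more use
of~\eqref{eq:A} gives $A^\ell x\in\cZ_\cL\subseteq\ker L$,
contradicting $g_iA^\ell x\neq0$. Hence $i\leq p$, and $\ell<\alpha_i$
because leads are retained.
\end{proof}

\begin{thm}[Minimum algebraic order]\label{thm:min}
The least order of an augmentation satisfying {\rm(A)} is
$q_0=\sum_{j=1}^r\eta_j$.
\end{thm}

\begin{proof}
Let $\cL$ have order $q$ and satisfy (A), and let $m$ be the number of
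leads occurring in $\cZ_\cL$. By Lemma~\ref{lem:lead}(d),
Lemma~\ref{lem:first} and~\eqref{eq:count},
\begin{equation}
\begin{aligned}
n-p-q&\leq\dim\cZ_\cL=\dim(\cZ_\cL\cap\cN)+m\\
&\leq\dim\cN+|\Lambda|=n-p-q_0 .
\end{aligned}
\label{eq:key}
\end{equation}
So $q\geq q_0$, and Theorem~\ref{thm:construct} attains the bound.
\end{proof}

\section{The Complete Minimum Family}

\subsection{Completeness of the chain construction}

The family is read off from the case of equality in~\eqref{eq:key}.

\begin{thm}[Complete family]\label{thm:family}
An augmentation $\cL$ of order $q_0$ satisfies {\rm(A)} if and only if
$\cZ_\cL=\cZ(V)$ for some seed list $V$.
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{thm:construct}. Conversely, if $\cL$
satisfies (A), equality holds throughout~\eqref{eq:key}. Hence
$\cN\subseteq\cZ_\cL$, and every position of $\Lambda$ is the lead of a
vector in $\cZ_\cL$. We can therefore choose a seed list with
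$v_i\in\cZ_\cL$ whenever $\alpha_i\geq2$. For any such list,
Lemma~\ref{lem:first} gives $\cZ(V)\subseteq\cZ_\cL$, and both spaces
have dimension $n-p-q_0$.
\end{proof}

\subsection{A formula for the augmentation matrix}

This subsection is a by-product and is not needed for the existence
criterion.

Stack the rows at the positions of $\Lambda$, in order, into a matrix
$Q$. Stack the retained rows $L_jA^\ell$, in order, into a matrix
$\cL_0$, which begins with $L$. Then $(C;Q;\cL_0)$ has independent rows
and kernel $\cN$. For each $i\leq p$ with $\alpha_i\geq2$, solve
\begin{equation}
Cv_i=0,\qquad Qv_i=\varepsilon_i,\qquad \cL_0v_i=\theta_i .
\label{eq:seed}
\end{equation}
Here $\varepsilon_i$ is the unit vector of the position
$(\alpha_i-1,i)$. The entry of $\theta_i$ belonging to $L_jA^\ell$ is
zero if $\ell<\alpha_i-1$, and is free otherwise. The free entries form
a vector $\theta\in\RR^d$, where
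\[
d=\sum_{i\leq p,\ \alpha_i\geq2}\ \sum_{j=1}^{r}
\max\{0,\eta_j-\alpha_i+1\}.
\]
Because leads are retained, $v_i$ has lead $(\alpha_i-1,i)$. Let the
columns of $Z$ be the vectors $A^\ell v_i$ of~\eqref{eq:chains}, in the
order of their leads. Then $QZ$ is unit lower triangular. Set
\[
\cL(\theta)=\cL_0-\cL_0Z(QZ)^{-1}Q ,
\]
omitting the second term if $\Lambda$ is empty.

\begin{corol}[Free coordinates]\label{cor:free}
For every $\theta\in\RR^d$, the matrix $\cL(\theta)$ is an augmentation
of order $q_0$ satisfying {\rm(A)}. Every such augmentation has the
same nullspace as $\cL(\theta)$ for exactly one $\theta$.
\end{corol}

\begin{proof}
Since $LZ=0$, the matrix $\cL(\theta)$ begins with $L$. It annihilates
$\cN$ and $Z$. It agrees with $\cL_0$ modulo the rows of $Q$, so
$\rank(C;\cL(\theta))=p+q_0$. Its nullspace is therefore $\cN+\im Z$,
and Theorem~\ref{thm:construct} applies.

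Now let $\cL$ have order $q_0$ and satisfy (A). The leads in $\cZ_\cL$
are exactly the positions of $\Lambda$, so $Q$ maps $\cZ_\cL/\cN$
bijectively onto $\RR^{|\Lambda|}$. Thus $Qv_i=\varepsilon_i$ has a
solution $v_i\in\cZ_\cL$, unique modulo $\cN$, and this forces
$\theta_i=\cL_0v_i$. The lead of $v_i$ lies in $\Lambda$ and so equals
$(\alpha_i-1,i)$. Hence $\theta_i$ has the prescribed zeros. By the
proof of Theorem~\ref{thm:family}, these seeds generate $\cZ_\cL$.
\end{proof}

\section{Spectral Feasibility at the Minimum Algebraic Order}

\subsection{The existence criterion}

Let the columns of $N_{CA}$ be a basis of $\ker(C;CA)$. For an
augmentation $\cL$, put
\[
H=\cL N_{CA},\quad h=\rank H,\quad
P_\cL(\lambda)=\cL(\lambda I-A)N_{CA}.
\]
Let $\delta_\cL$ be the greatest common divisor of the $h\times h$
minors of $P_\cL$, taken monic, with $\delta_\cL=1$ if $h=0$.

\begin{thm}[Existence at order $q_0$]\label{thm:exist}
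For an augmentation $\cL$ satisfying {\rm(A)}, condition {\rm(S)} is
equivalent to
\begin{equation}
\rank P_\cL(\lambda)=h\qquad\text{for all }\lambda\in\DD .
\label{eq:test}
\end{equation}
This holds if and only if $\delta_\cL$ has no root in $\DD$, which for
$\DD=\CC$ means $\delta_\cL=1$. In particular, it holds when $h=0$.

A functional observer of order $q_0$ exists, equivalently
$\nu_{\min}=q_0$, if and only if~\eqref{eq:test} holds for an
augmentation of order $q_0$ with nullspace $\cZ(V)$ for some seed
list~$V$.
\end{thm}

\begin{proof}
For any $M$ with $n$ columns, $N_{CA}$ maps $\ker(MN_{CA})$ bijectively
onto $\ker(M;CA;C)$. Taking $M=\lambda\cL-\cL A$ and $M=\cL$ and
comparing nullities shows that (S) is~\eqref{eq:test}.

By (A), $\cL A=T_\cL\cL+G_0C+G_1CA$ for some matrices $T_\cL,G_0,G_1$,
so $P_\cL(\lambda)=(\lambda I-T_\cL)H$. Its rank is at most $h$, with
equality off the spectrum of $T_\cL$. It is less than $h$ exactly at
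the common roots of the $h\times h$ minors, which are the roots of
$\delta_\cL$. The last assertion now follows from
Theorems~\ref{thm:min} and~\ref{thm:family}.
\end{proof}

\subsection{The criterion in chart parameters}

In~\cite[Theorems~3 and~5]{Fe1}, the same family is listed by pivot
charts. The translation is as follows. Put $k=q_0-r$ and $s=n-p-r$. Let
$U$ be a basis matrix of $\ker C$ with $LU=(I_r\ \ 0)$, and let $U^-$
be a left inverse of $U$. In the notation of~\cite{Fe1}, $U=N_CT$ and
$U^-=T^{-1}M_C$.

For a $k$-element set $J\subseteq\{1,\ldots,s\}$ and
$\Theta\in\RR^{k\times(s-k)}$, let $Y\in\RR^{k\times s}$ have $I_k$ in
the columns $J$ and $\Theta$ in the others. For $K\in\RR^{k\times p}$,
set
\begin{equation}
\cL=\begin{pmatrix}L\\ (0\ \ Y)U^-+KC\end{pmatrix},\qquad
W=\cL U=\begin{pmatrix}I_r&0\\0&Y\end{pmatrix}.
\label{eq:chart}
\end{equation}
Let $\Omega^\star_{A,J}$ be the set of $\Theta$ for which
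\begin{equation}
\rank(W;CAU;WU^-AU)=\rank(W;CAU).
\label{eq:omega}
\end{equation}

\begin{corol}[Chart form]\label{cor:chart}
The nullspaces of the augmentations~\eqref{eq:chart} with
$\Theta\in\Omega^\star_{A,J}$ are exactly the spaces $\cZ(V)$. Hence a
functional observer of order $q_0$ exists if and only
if~\eqref{eq:test} holds for some $J$, some
$\Theta\in\Omega^\star_{A,J}$ and some $K$.
\end{corol}

\begin{proof}
The augmentation~\eqref{eq:chart} has order $q_0$ and nullspace
$U\ker W$. By reduced row echelon form, these nullspaces exhaust the
subspaces of $\ker(C;L)$ of dimension $s-k=n-p-q_0$. If $CAU\xi=0$,
then $AU\xi\in\im U$, so $WU^-AU\xi=\cL AU\xi$. Thus~\eqref{eq:omega}
is~\eqref{eq:A} written for $x=U\xi$. Apply Theorems~\ref{thm:family}
and~\ref{thm:exist}, recalling that (S) depends only on the nullspace.
\end{proof}

\subsection{The Darouach and Luenberger cases}

\begin{corol}
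If $q_0=r$, the criterion consists of Darouach's conditions {\rm(A)}
and {\rm(S)} for $L$. If $r=n-p$, then $q_0=n-p$ and the criterion is
$\rank(\lambda I-A;C)=n$ for all $\lambda\in\DD$.
\end{corol}

\begin{proof}
The only augmentation of order $r$ is $L$. If $r=n-p$, then
$r\leq q_0\leq n-p$ gives $q_0=r$, and $\cZ_L=\{0\}$. By~\eqref{eq:S},
condition (S) then says that $Cx=0$ and $Ax=\lambda x$ with
$\lambda\in\DD$ imply $x=0$.
\end{proof}

\section{Example}

The system in~\cite[Section~VII]{Fe1} has $n=8$ and $p=r=2$. With
$D=A+5I$, direct multiplication gives
\[
C_1D=L_2,\quad L_2D=L_1D,\quad C_2D^2=L_1,\quad L_1D^3=0,
\]
and the seven rows
\[
C_1,\ C_2,\ L_1,\ L_2,\ C_2D,\ L_1D,\ L_1D^2
\]
are independent. No other data are needed.

Replacing $A$ by $D$ changes each row $g_iA^\ell$ by a combination of
earlier rows, so it preserves leads. Therefore
$(\alpha_1,\alpha_2)=(1,2)$, $(\eta_1,\eta_2)=(3,1)$ and $q_0=4$. Only
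the seed $v_2$ matters. Up to scaling and modulo $\cN$, it is
determined by
\begin{gather*}
Cv_2=0,\qquad Lv_2=0,\qquad C_2Dv_2=1,\\
L_1Dv_2=-a,\qquad L_1D^2v_2=-b,
\end{gather*}
with $a,b\in\RR$ arbitrary. The space $\cN+\spn\{v_2\}$ is the
nullspace of
\[
\cL_{a,b}=(L_1;\ L_2;\ L_1D+aC_2D;\ L_1D^2+bC_2D).
\]
These are the matrices exhibited in~\cite{Fe1}. By
Theorem~\ref{thm:family}, every augmentation of order four satisfying
(A) has the same nullspace as one of them.

On $\ker(C;CA)$ modulo $\cN$, take $L_1x$, $L_1Dx$ and $L_1D^2x$ as
coordinates, and put $\mu=\lambda+5$. Then $h=3$ and, apart from a zero
column belonging to $\cN$,
\[
P_{\cL_{a,b}}(\lambda)=
\begin{pmatrix}
\mu&-1&0\\ 0&-1&0\\ -a&\mu&-1\\ -b&0&\mu
\end{pmatrix}.
\]
The $3\times3$ minors are $\mu$, $-\mu^2$, $\mu^3-a\mu-b$ and
$-a\mu-b$. They are coprime exactly when $b\neq0$. Hence
$\nu_{\min}=4$, in agreement with~\cite{Fe1}.

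\section{Conclusion}

When the rows of $C$ and $L$ are jointly independent, condition (A)
allows only retained output positions of positive power to occur as
leads in the nullspace of an augmentation. Counting these positions
shows that the order is at least $\sum_j\eta_j$. Chains generated by
seed vectors attain the bound, and equality in the count forces every
minimum nullspace to be of this form. Together with a rank--nullity
argument for (S), this proves the existence criterion of~\cite{Fe1},
both for arbitrary pole assignment and for asymptotic convergence.

\end{document}
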